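# Nonlinear Updates in Place of Additional Links: Decentralized Observability with Scalar Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexandru, Pequito, Jadbabaie and Pappas proposed that each sensor in a network keep one scalar state, update it linearly and broadcast it. Links are then added until every sensor can recover the state of a linear plant. We show that nonlinear time-invariant updates make the added links unnecessary for large classes of discrete-time plants, provided that the sensors upstream of each sensor jointly observe the plant.

There are three results. First, consider a Lipschitz plant on a compact set with countably many periodic points. Almost every small nonlinear update of one scalar per sensor lets each sensor recover asymptotically the plant state and all the sensors' scalars, through a decoder with its own memory. Second, for smooth invertible plants of this kind, we determine the message sizes that admit arbitrarily fast observers with differentiable, contracting updates. The conditions are infinitesimal joint observability and a cut inequality at the orbits whose period is less than the state dimension. Third, for linear plants with no root-of-unity eigenvalue, stable or not, globally Lipschitz updates with finite memory and scalar messages achieve any exponential rate. There are such plants for which linear updates with scalar messages need the complete graph, while nonlinear ones need only a directed ring.

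## 1. INTRODUCTION

In distributed estimation, a plant is measured by many sensors, none of which observes it alone, and each sensor must estimate the whole state. Most designs let neighbors exchange their estimates. The messages then grow with the plant.

Alexandru, Pequito, Jadbabaie and Pappas [1] proposed a lighter architecture. A sensor holds one real number, replaces it at each step by a linear combination of its measurement and its neighbors' numbers, and broadcasts the result. Estimation is passive: the sensor decodes what it hears, and never transmits its estimate. This can fail on a strongly connected graph even when the plant is jointly observable, so [1] studies which links to add. It ends by asking whether larger sensor states, or other schemes on the same graph, could be used instead.

We answer these questions by allowing the update to be nonlinear, and we also allow the plant to be nonlinear. A scalar function of several variables must lose information. However, a typical function identifies only finitely many of the inputs that it meets along any two trajectories. We show that along a nonperiodic trajectory no input recurs infinitely often in the past, at any sensor. A difference between two such trajectories therefore reaches every sensor. The motion of the plant does the work of a transmission schedule, and only periodic orbits can cause an obstruction.

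### Related Work

Distributed observers for linear plants that exchange state estimates are constructed in [3]–[5]. The linear scalar architecture of [1] is developed further in [2]. For control over linear time-invariant networks, cut conditions that involve the geometric multiplicity of eigenvalues appear in [6], [7]. The condition in our Theorem 2 is a Floquet version of these, and Lemma 9 uses the generic-coefficient argument of algebraic network coding [8].

The nonlinear distributed observers of [9]–[11] assume, respectively, incremental homogeneity, a triangular form, and local contraction with a small-gain condition. They exchange vector estimates. Our results need none of these structures.

Decoding the steady state of a stable filter is the principle of Kazantzis–Kravaris/Luenberger observers [12], [13], from which we take backward distinguishability. Our genericity arguments follow the tradition of delay embedding [14], [15] and its version for reservoirs [16]. Periodic points are a familiar obstruction there and in topological embedding theorems [17]. Those results use a central filter or let the observable be chosen freely. Here the plant and the measurements are fixed, and each update sees only what the graph delivers. Reconstruction from one node of a given network is studied in [18].

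Our contributions are the three results stated in the abstract. They are existence results for real-valued messages. The decoders depend on the plant and on all the update rules, and we do not bound their complexity.

Section 2 states the problems, and Section 3 collects the tools. Section 4 contains the theorems and their proofs. Section 5 gives examples, and Section 6 concludes.

## 2. PROBLEM STATEMENT

Consider a plant with $m$ sensors,
$$x[t+1]=f(x[t])\in\mathbb R^n,\qquad y_i[t]=h_i(x[t]),\qquad i\in\mathcal V=\{1,\dots,m\}. \tag{1}$$
The measurements may be vectors. The sensors communicate over a directed graph $\mathcal G$. Let $N_i$ consist of $i$ and the sensors that transmit to $i$. Let $\mathcal A_i$ consist of $i$ and the sensors with a directed path to $i$. For $S\subset\mathcal V$, put $\partial S=\bigcup_{i\in S}N_i\setminus S$. We write $|\cdot|$ for the maximum norm, and $C$ for constants that may change from line to line.

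In a *scheme*, sensor $i$ has a finite-dimensional state $\xi_i$ and broadcasts a message $z_i\in\mathbb R^{b_i}$, with $b_i\ge1$. Its input is $u_i=(y_i,(z_j)_{j\in N_i})$, and
$$z_i[t]=g_i(\xi_i[t]),\qquad \xi_i[t+1]=F_i(\xi_i[t],u_i[t]),\qquad \hat x_i[t]=D_i(\xi_i[t],u_i[t]), \tag{2}$$
where all maps are continuous. The scheme *forgets at rate* $\rho\in(0,1)$ if any two runs along the same plant trajectory satisfy
$$|\xi[t]-\xi'[t]|\le C\rho^t|\xi[0]-\xi'[0]|, \tag{3}$$
with $C$ independent of the trajectory. All the schemes that we construct forget. In particular, they need no initialization and contain no clock with which to multiplex long messages.

A *rule with memory* $L$ generates the messages by
$$z_i[t+1]=\varphi_i(w_i[t]),\qquad w_i[t]=(u_i[t],\dots,u_i[t-L+1]). \tag{4}$$
It becomes a scheme once each sensor has a *passive decoder*, that is, one that may store data but does not influence the messages. The architecture of [1] is the case $L=b_i=1$ with $\varphi_i$ linear.

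*Problem 1.* For a nonlinear plant on a compact set, determine when a rule with $L=b_i=1$ lets every sensor recover the states of the plant and of the other sensors. $\circ$

*Problem 2.* For a smooth plant, determine the message sizes $b_i$ that admit an arbitrarily fast observer with differentiable updates, when the sensor states may have any dimension. $\circ$

*Problem 3.* For a linear plant, possibly unstable, determine whether scalar messages suffice on the given graph when the updates may be nonlinear. $\circ$

## 3. PRELIMINARIES AND TERMINOLOGY

A *Lipschitz plant* consists of a nonempty compact set $K\subset\mathbb R^n$, a Lipschitz map $f:K\to K$, and Lipschitz maps $h_i$ on $K$. The map $f$ need not be invertible. Fix a Lipschitz constant $\Lambda\ge2$ of $f$.

A *history* is a trajectory $(x[t])_{t\le0}$ in $K$. It is *periodic* if, for some $k\ge 1$, we have $x[t]=x[t-k]$ for all $t\le0$. Periodic histories correspond bijectively to periodic points. Signals along a second history carry a prime. Joint observability takes the following form.

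**(O1)** For each $i$, two histories with $y_j[t]=y_j'[t]$ for all $t\le0$ and $j\in\mathcal A_i$ have $x[0]=x'[0]$.

Shifting time shows that the two histories then coincide. If $\mathcal G$ is strongly connected, (O1) says only that all past measurements together determine the present state.

The set $X$ of histories is compact in the metric $d=\sup_{t\le0}\Lambda^t|x[t]-x'[t]|$. Two histories whose states at time $-T$ are within $\Lambda^{-2T}$ are at distance $O(\Lambda^{-T})$. Hence $X$ has upper box dimension at most $2n$.

**Random rules.** Fix
$$R=4n+1,\qquad 0<\rho<\Lambda^{-2},\qquad \eta=\rho^R<\frac1{2R+1}.$$
Each sensor may have its own memory, at most $R$. Let $\mathcal F_i$ be the closure, in the $C^3$ norm, of the smooth compactly supported maps $\varphi_i$. We choose this norm to dominate the supremum and the Lipschitz constant. Let $\mathcal P$ be the open set of rules with $\|\varphi_i\|_{C^3}<\eta$ for all $i$.

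Choose $\psi_{i1},\psi_{i2},\dots$ with dense span in $\mathcal F_i$ and $\sum_q\|\psi_{iq}\|_{C^3}<\eta$. A property holds for *almost every rule* if it holds with probability one for
$$\varphi_i=\sum_q a_{iq}\psi_{iq},\qquad a_{iq}\text{ independent and uniform on }[-1,1]. \tag{5}$$
This distribution depends on the plant only through $\Lambda$ and the dimensions.

**Lemma 1.** Every rule in $\mathcal P$ forgets at rate $\rho$. Along each history, (4) has exactly one bounded solution, called the *steady state*. Each $z[t]$ is Lipschitz on $X$, uniformly in $\varphi$, and has a jointly continuous derivative in $\varphi$. If $\varphi_j$ is varied in the direction $\psi$, this derivative is the bounded solution of
$$\delta z_l[t+1]=D\varphi_l(w_l[t])\,\delta w_l[t]+\mathbf 1_{l=j}\,\psi(w_j[t]). \tag{6}$$
$\diamond$

*Proof.* After $R$ steps, two runs store the same measurements. From then on their difference satisfies $|\Delta z[t+1]|\le\rho^R\max_{0\le s<R}|\Delta z[t-s]|$, which gives (3) by induction.

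Equation (4) defines an $\eta$-contraction on bounded sequences, and also on continuous functions on $X$. The latter contraction is $C^1$ jointly in $\varphi$ and the function. The implicit function theorem gives differentiability and (6).

For two histories, the finite number $\Theta=\sup_{t\le 0}\Lambda^t|z[t]-z'[t]|$ satisfies $\Theta\le\eta\Lambda^R\max\{Cd,\Theta\}$. Since $\eta\Lambda^R<1$, we obtain $\Theta\le Cd$. ∎

Signals along a history are always taken in steady state. The next lemma is a parametric transversality argument of the kind used in [15].

**Lemma 2.** Let $Z$ be a countable union of compact metric spaces of upper box dimension less than $r$. On each of these pieces, let $E:\mathcal P\times Z\to\mathbb R^r$ be locally Lipschitz, with $\partial_\varphi E$ jointly continuous. For almost every rule, there is no $\theta\in Z$ at which $E(\varphi,\theta)=0$ and $\partial_\varphi E(\varphi,\theta)$ is onto. $\diamond$

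*Proof.* We may assume that $Z$ is one compact piece. If $\partial_\varphi E$ is onto, then by density its restriction to some $r$ coefficients in (5) is invertible. There are countably many choices of these coefficients. Fix one choice $a\in\mathbb R^r$, and freeze the other coefficients.

Near a point where $\partial_aE$ is invertible, $|E(a,\theta)-E(a',\theta)|\ge c|a-a'|$. Two nearby zeros $(a,\theta)$ and $(a',\theta')$ thus satisfy $|a-a'|\le C\,d(\theta,\theta')$. These values of $a$ form a Lipschitz image of a subset of $Z$, which is a null set. Countably many such neighborhoods suffice. The exceptional event is $\sigma$-compact in the coefficient cube, so Fubini's theorem applies. ∎

**Smooth plants.** A Lipschitz plant is *smooth* if:

- $f$ is a smooth diffeomorphism of $\mathbb R^n$ with $f(K)=K$;
- the $h_i$ are smooth and bounded on $\mathbb R^n$;
- $f^{-1}$ and the $h_i$ have bounded first and second derivatives.

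In this case we take $\Lambda$ to be a Lipschitz constant of $f^{-1}$ as well, and we identify a history with $x=x[0]$. A dot denotes the derivative with respect to $x$ in a direction $v$. For example, $\dot y_j[t]=D(h_j\circ f^t)(x)v$. The infinitesimal form of (O1) is the following.

**(O2)** For each $i$, each $x\in K$ and each $v\ne0$, we have $\dot y_j[t]\ne0$ for some $t\le0$ and $j\in\mathcal A_i$.

The next lemma is a standard regularity property of invariant graphs [19].

**Lemma 3.** Let the plant be smooth.

(i) Suppose that a scheme with $C^1$ maps $F_i,g_i$ forgets at a rate $\rho<1/\Lambda$ along all trajectories in $\mathbb R^n$. Then it has a unique bounded steady state along each trajectory. This steady state is the local $C^1$ limit in $x$ of the runs started from $0$ at time $-T$.

(ii) For rules in $\mathcal P$, the steady state is $C^2$ in $(\varphi,x)$. Its derivatives of order $r\le2$ at time $t\le0$ are $O(\Lambda^{r|t|})$. They are given by the variation-of-constants series of the differentiated recursion. $\diamond$

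*Proof.* By (3), the runs started at time $-T$ are uniformly bounded and converge geometrically. Also by (3), the linearized transition matrices over $s$ steps are $O(\rho^s)$.

The first derivatives of these runs satisfy the linearized recursion, with forcing $O(\Lambda^{s})$ at time $-s$. In case (ii), the second derivatives satisfy it with forcing $O(\Lambda^{2s})$. The resulting series are dominated by $\sum_s(\rho\Lambda)^s$ and $\sum_s(\rho\Lambda^2)^s$, respectively. Each term converges locally uniformly as $T\to\infty$. ∎

Finally, Edmonds' matroid intersection theorem and Menger's theorem give the following.

**Lemma 4** (see [20])**.** Let $M$ and $T$ be vertex sets in a digraph, and label each vertex of $M$ by a vector. Consider vertex-disjoint paths from $M$ to $T$, possibly of length zero, whose initial labels are linearly independent. The maximum number of such paths equals the minimum of $\operatorname{rank}Q+|\Gamma|$, taken over $Q\subset M$ and vertex sets $\Gamma$ that meet every path from $M\setminus Q$ to $T$. $\diamond$

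## 4. MAIN RESULTS

Theorems 1, 2 and 3 address Problems 1, 2 and 3, respectively. The first two assume that $K$ contains at most countably many periodic points. For a smooth plant this holds whenever the periodic orbits in $K$ are hyperbolic, which is a generic property by the Kupka–Smale theorem.

### 4.1. Solution to Problem 1

**Theorem 1.** Consider a Lipschitz plant with at most countably many periodic points, and any graph $\mathcal G$. The following are equivalent.

(a) Some causal algorithm on $\mathcal G$, with a fixed initialization and unrestricted messages and memory, achieves $\sup_{x[0]\in K}|\hat x_i[t]-x[t]|\to0$ for every $i$.

(b) Condition (O1) holds.

(c) For almost every scalar rule
$$z_i[t+1]=\varphi_i\big(y_i[t],(z_j[t])_{j\in N_i}\big)\in\mathbb R,$$
every sensor has a continuous, time-invariant, passive decoder for $(x[t],z_1[t],\dots,z_m[t])$. Its error tends to zero uniformly in $x[0]\in K$ and in the initial sensor states.

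The decoder in (c) uses the last $4n+1$ values of $u_i$ and of one private scalar. $\diamond$

We need three lemmas. They hold for all message sizes and all memories up to $R$.

**Lemma 5.** For almost every rule, the following holds for every sensor $j$ and every two histories. Let $\mathcal W=\{w_j[t],w_j'[t]:t<0\}$.

(i) There is no forest with $R$ edges and vertices in $\mathcal W$ such that every edge joins two points with the same value of $\varphi_j$. In particular, the *collision set* $B$, consisting of the points of $\mathcal W$ that share their value with another point of $\mathcal W$, is finite.

(ii) If there are at most countably many periodic points and both histories are periodic, then $B$ is empty. $\diamond$

*Proof.* A forest is specified by choosing a time and one of the two histories for each endpoint $e_r,e_r'$ of each edge, $r=1,\dots,R$. There are countably many specifications. Fix one, and let $E_r$ be the first component of $\varphi_j(e_r)-\varphi_j(e_r')$. This is a difference of two steady-state messages, and so a function on $\mathcal P\times X^2$. Since $X^2$ has dimension at most $4n<R$, Lemma 2 reduces (i) to showing that $\partial_\varphi E$ is onto whenever the edges form a forest.

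Delete edge $r$ from the forest. Choose a smooth compactly supported $\psi_r$, with values in $[0,1]$, that equals $1$ on the component of $e_r$ and $0$ on the other vertices. Then
$$\psi_r(e_s)-\psi_r(e_s')=\mathbf 1_{r=s}.$$
Vary the first component of $\varphi_j$ in the direction $\psi_r$. By (6), $\sup|\delta z|\le1/(1-\eta)$. The first component of $\delta z_j[t+1]$ thus differs from $\psi_r(w_j[t])$ by at most $\eta/(1-\eta)$.

It follows that the $R\times R$ matrix of derivatives differs from the identity by at most $2\eta/(1-\eta)<1/R$ in each entry. It is therefore invertible.

For (ii), fix one of the countably many pairs of periodic histories. Apply the same argument with a single edge and with $Z$ a point. ∎

**Lemma 6.** Assume (O1). For almost every rule, every nonperiodic history and every sensor $i$, the sequence $(w_i[t])_{t\le0}$ takes each value only finitely many times. $\diamond$

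*Proof.* *Step 1: some $y_j$ with $j\in\mathcal A_i$ takes infinitely many values.* This is a variant of the finiteness theorem for positively expansive homeomorphisms [21]. Suppose that $y=(y_j)_{j\in\mathcal A_i}$ takes finitely many values.

We claim that, for some $q$, any $q$ consecutive values of $y$ determine the next one. Otherwise, for each $q$ there are two negative times at which the last $q$ values agree and the next values differ. Shift these times to $0$ and pass to limits in $X$. This gives two histories with the same $y$ for $t\le0$. Their next values differ, because these values lie in a finite set. Hence $x[0]\ne x'[0]$, contrary to (O1).

Successive blocks of $q$ values are therefore iterates of a map on a finite set. Each block has preimages of every order, so it lies on a cycle of that map. Thus $y$ is periodic, and by (O1) so is the history. This is a contradiction.

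*Step 2: $w_i$ takes infinitely many values.* If $w_j$ takes infinitely many values, then so does $z_j$, because the collision set is finite. Hence so does $w_l$ whenever $j\in N_l$. Follow a path from the sensor of Step 1 to $i$.

*Step 3: no value occurs infinitely often.* Write $w=w_i$, and let $B$ be the collision set of this history. The vector $w[t]$ contains $z_i[t]=\varphi_i(w[t-1])$. Therefore
$$w[s]=w[t]\ \text{ and }\ w[t-1]\notin B\quad\Longrightarrow\quad w[s-1]=w[t-1]. \tag{7}$$
Suppose that a value $a$ occurs infinitely often. The visits to the finite set $B\cup\{a\}$ then divide the past into finite stretches outside that set. By (7), read backward in time, each nonempty stretch that is followed by a visit is determined by the value at that visit. So there are finitely many different stretches, and $w$ takes finitely many values. This contradicts Step 2. ∎

**Lemma 7.** Assume (O1). For almost every rule, any two distinct histories satisfy the following at every sensor $i$.

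(i) If they are not both periodic, then $u_i[t]\ne u_i'[t]$ for infinitely many $t\le0$.

(ii) If both are periodic and there are at most countably many periodic points, then $w_i[t]\neq w_i'[t]$ for every $t\le0$. $\diamond$

*Proof.* Distinct histories differ at all sufficiently early times. By (O1), some $j\in\mathcal A_i$ has $y_j[t]\ne y_j'[t]$ for infinitely many $t$.

(i) Let the first history be nonperiodic. By Lemmas 5 and 6, $w_j[t]$ lies outside the collision set of the pair for all sufficiently early $t$. At those times,
$$w_j[t]\ne w_j'[t]\quad\Longrightarrow\quad z_j[t+1]\ne z_j'[t+1]. \tag{8}$$
Every sensor that hears $j$ thus has different inputs at infinitely many times. Repeat the argument along a path to $i$.

(ii) Now (8) holds at every time and every sensor. A difference in $w_j$ persists, since $j\in N_j$, and advances by one link at each step. Start from a sufficiently early difference. ∎

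*Proof of Theorem 1.* Clearly (c) implies (a).

Assume (a), and take two histories whose measurements agree on $\mathcal A_i$. Start the algorithm at time $-T$ along each of them. Sensor $i$ produces the same estimate at time $0$ in both runs. Letting $T\to\infty$ gives $x[0]=x'[0]$, which proves (b).

Assume (b). For each $i$, add a virtual sensor $i^*$ that measures $y_i$, hears $N_i$ and itself, and transmits to no other sensor. Give it a scalar message and memory $R$. Sensor $i$ can simulate $i^*$ privately. The enlarged network satisfies (O1). By Fubini's theorem, almost every original rule has an extension that satisfies Lemmas 5 and 7.

We claim that $w[0]:=w_{i^*}[0]$ is injective on $X$. Suppose that $w[0]=w'[0]$ for two distinct histories. By Lemma 7, there is a last time $\tau$ at which the inputs of $i^*$ differ, and $\tau\le-R$. Consider the edges
$$\{w[t],w'[t]\},\qquad t=\tau,\dots,\tau+R-1.$$
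The endpoints of each edge have the same value of $\varphi_{i^*}$, since that value is part of the input at time $t+1>\tau$.

Number the blocks of $w$ from $0$, starting with the most recent. The endpoints of edge $t$ first differ in block $t-\tau$. The edges are therefore distinct. On a cycle, the edge with the least $t$ would be the only one that changes block $t-\tau$, which is impossible. So the edges form a forest, contrary to Lemma 5.

Since $X$ is compact, $(x[0],z[0])$ is a continuous function of $w[0]$. Extend this function to the whole space by Tietze's theorem, and use it as the decoder.

Suppose that the error stays above some positive number along a sequence of runs and of times $t_N\to\infty$. Shift $t_N$ to $0$. All plant states, and all messages after the first step, are uniformly bounded. A subsequence therefore converges at each $t\le0$ to a history with a bounded solution of (4). This solution is the steady state, on which the decoder is exact. Continuity gives a contradiction. ∎

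**Remark 1.** Lemma 7(i) makes no assumption on periodic points. For any Lipschitz plant that satisfies (O1), almost every scalar rule can confuse two histories only if both are periodic. $\diamond$

### 4.2. Solution to Problem 2

Theorem 1 gives no convergence rate, because its decoders are only continuous. For a smooth plant, call a scheme a *$\rho$-observer* if:

- the $F_i$ and $g_i$ are $C^1$, and the $D_i$ are locally Lipschitz;
- it forgets at rate $\rho$ along all trajectories in $\mathbb R^n$;
- for some neighborhood $U$ of $K$, we have $|\hat x_i[t]-x[t]|\le C\rho^t(1+|\xi[0]|)$ for every $i$ whenever $x[0],\dots,x[t]\in U$.

Let $p\in K$ have least period $k$, and let $\lambda$ be an eigenvalue of $Df^k(p)$, called a *multiplier*. Let $E_\lambda\subset\mathbb C^n$ be its eigenspace. The part of it hidden from a set $S$ of sensors is
$$E_\lambda(S)=\{v\in E_\lambda:\ \dot y_j[t]=0\text{ for all }j\in S,\ 0\le t<k\}.$$

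**Theorem 2.** Consider a smooth plant with at most countably many periodic points in $K$, a graph $\mathcal G$, and message sizes $b_i\ge1$. The following are equivalent.

(a) A $\rho$-observer exists for some $\rho<1/\Lambda$, with sensor states of any finite dimension.

(b) Conditions (O1) and (O2) hold, and
$$\dim E_\lambda(S)\le k\sum_{l\in\partial S}b_l \tag{9}$$
for every periodic point in $K$ of least period $k<n$, every multiplier $\lambda$ of it, and every nonempty $S\subset\mathcal V$.

(c) A $\rho$-observer exists for every $\rho\in(0,1)$.

Moreover, assume (b). Let $1\le L\le n$ satisfy $L\ge\min\{k,\dim E_\lambda\}$ for all periodic points in $K$ and all their multipliers; $L=n$ always qualifies. Then, for $\rho<\Lambda^{-2}$, almost every rule with memory $L$ gives a $\rho$-observer whose decoders are Lipschitz functions of finitely many past inputs. $\diamond$

Under (O2), inequality (9) holds automatically when $\dim E_\lambda\le k$, and in particular when $k\ge n$. This is clear if $\partial S\ne\emptyset$. If $\partial S=\emptyset$, then $S$ contains some $\mathcal A_i$, and $E_\lambda(S)=0$.

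The next two lemmas treat tangent vectors at nonperiodic and at periodic points.

**Lemma 8.** Assume (O1) and (O2). For almost every rule, every nonperiodic $x\in K$, every $v\ne0$ and every $i$, we have $\dot u_i[t]\ne0$ for some $t\le0$. $\diamond$

*Proof.* Applying (O2) at earlier times shows that some $j\in\mathcal A_i$ has $\dot y_j[t]\ne0$ for infinitely many $t<0$. It suffices to prove the following for every $j$: if $\dot w_j$ is nonzero at infinitely many negative times, then so is $\dot z_j$. We can then follow a path to $i$.

Suppose instead that $\dot z_j[t+1]=0$ for all $t\le t_0$, where $t_0<0$. By Lemma 6, the times $t\le t_0$ with $\dot w_j[t]\ne0$ carry infinitely many different values of $w_j$. Choose $R$ of these values $a_r$. Let $t_r$ be the earliest time at which $w_j=a_r$ and $\dot w_j\neq0$; it exists by Lemma 6. Order the values so that $t_1<\dots<t_R$.

Let $E_r$ be the first component of $\dot z_j[t_r+1]$, regarded as a function of $\varphi$ and of $(x,v)\in K\times S^{n-1}$. There are countably many choices of times. By Lemmas 2 and 3, it is enough to show that $\partial_\varphi E$ is onto.

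Choose a linear form $\ell_r$ with $\ell_r(\dot w_j[t_r])=1$, and a bump function $\chi$ equal to $1$ near $0$. Vary the first component of $\varphi_j$ in the direction
$$\psi(w)=\ell_r(w-a_r)\,\chi\big((w-a_r)/\sigma\big).$$
Differentiating (6) gives
$$\delta\dot z_l[s+1]=D\varphi_l\,\delta\dot w_l[s]+D^2\varphi_l\big(\delta w_l[s],\dot w_l[s]\big)+\mathbf 1_{l=j}\,D\psi(w_j[s])\,\dot w_j[s].$$
As $\sigma\to0$, we have $\sup|\psi|=O(\sigma)$, so the middle term is $O(\sigma\Lambda^{|s|})$. The last term is $O(\Lambda^{|s|})$, uniformly in $\sigma$. For $l=j$, its first component tends to $\ell_r(\dot w_j[s])$ if $w_j[s]=a_r$, and to $0$ otherwise.

The limiting forcing thus vanishes before $t_r$ and equals $1$ at $t_r$. By dominated convergence in the series of Lemma 3, $\delta E_{r'}\to0$ for $r'<r$, and $\delta E_r\to1$. The matrix of derivatives tends to a triangular matrix with unit diagonal. It is invertible for small $\sigma$. ∎

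At a periodic point, call a sequence *Floquet* if $s[t+k]=\lambda s[t]$ for all $t$. For $v\in E_\lambda$, all dotted steady-state signals are Floquet. We have $|\lambda|\ge\Lambda^{-k}$. Consequently, if a scheme forgets at a rate $\rho<1/\Lambda$, its unforced linearization has no nonzero Floquet solution.

**Lemma 9.** Assume (b), and let $L$ be as in Theorem 2. For almost every rule, the conclusion of Lemma 8 also holds at every periodic point $p\in K$. $\diamond$

*Proof.* There are countably many periodic points, so we may fix $p$ and $i$. The vectors $v\in\mathbb C^n$ with $\dot u_i[t]=0$ for all $t\le0$ form a subspace that is invariant under $Df^{-k}(p)$. If it is nonzero, it contains an eigenvector. It therefore suffices to show that $v\mapsto\dot u_i$ is injective on each $E_\lambda$. Fix $\lambda$ and put $g=\dim E_\lambda$.

The linearized rule is determined by the real array
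$$\alpha=\big(D\varphi_j(w_j[t])\big)_{j\in\mathcal V,\ 0\le t<k}.$$
Its Floquet response solves a finite linear system, which is nonsingular for rules in $\mathcal P$. The minors of $v\mapsto\dot u_i$ are thus rational functions of $\alpha$. We first find one real array for which the system is nonsingular and the map is injective.

Call one coordinate of a measurement or message, at one time modulo $k$, a *slot*. Each measurement slot defines a linear form on $E_\lambda$. By setting one coefficient equal to $1$, we can make a message slot of $j$ at time $t+1$ copy any slot of $u_j$ at a time in $\{t-L+1,\dots,t\}$, up to a power of $\lambda$. Copying along disjoint paths gives a nonsingular triangular system. It remains to route $g$ independent measurement slots along disjoint paths to the set $T$ of slots of $u_i$.

*Case $k>L$.* Then $L\ge g$. By (O2), the sensors in $\mathcal A_i$ have $g$ independent measurement slots. Route them one at a time along simple paths of $\mathcal G$ to $i$. At each sensor, at least $L$ different message slots can copy the incoming slot. At most $g-1$ of them are already in use, so one is free.

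*Case $k\le L$.* Every message slot of $j$ can now copy every slot of $u_j$. Apply Lemma 4 to this digraph, with $M$ the set of measurement slots. Given $Q$ and $\Gamma$, let $S$ consist of $i$ and all sensors that have a message slot with a path to $T$ avoiding $\Gamma$.

For $j\in S$, every slot of $u_j$ outside $\Gamma$ has such a path. Hence all message slots of $\partial S$ lie in $\Gamma$, and all measurement slots of $S$ lie in $Q\cup\Gamma$. By (9),
$$\operatorname{rank}Q+|\Gamma|\ \ge\ g-\dim E_\lambda(S)+k\sum_{l\in\partial S}b_l\ \ge\ g.$$
So the required paths exist.

It follows that injectivity can fail for a rule in $\mathcal P$ only if $\alpha(\varphi)$ lies in a fixed proper real algebraic set $Z$. Lemma 7(ii), applied to the different points of the orbit, shows that almost surely $w_j[0],\dots,w_j[k-1]$ are distinct for each $j$. We may then choose a variation $\psi$ that vanishes at these points and has arbitrary derivatives there. By (6), it leaves the periodic steady state unchanged to first order. Hence $\partial_\varphi\alpha$ is onto. Lemma 2, applied to $E(\varphi,\theta)=\alpha(\varphi)-\theta$ with $\theta\in Z$, gives $\alpha(\varphi)\notin Z$ almost surely. ∎

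*Proof of Theorem 2.* Clearly (c) implies (a).

Assume (b), and take a rule that satisfies Lemmas 7–9. Put
$$H_T(x)=(u_i[0],\dots,u_i[-T]).$$
By compactness of $K\times S^{n-1}$, the derivative $DH_T$ is injective at every point of $K$ once $T$ is large. Then $H_T$ separates all sufficiently close pairs in $K$. The remaining pairs form a compact set, so by Lemma 7 a larger $T$ separates them too.

Thus $H_T$ is bi-Lipschitz on a neighborhood of $K$. Extend its inverse, coordinate by coordinate, to a Lipschitz decoder. Forgetting gives the error bound. This proves (c) and the last assertion of the theorem.

Assume (a). Condition (O1) follows from Theorem 1. Let $\Theta_i(x)=(\xi_i[0],u_i[0])$ in steady state. This map is $C^1$ by Lemma 3. We claim that its derivative is injective at each $x\in K$.

If $|x'-x|=\sigma$ is small, the backward trajectory of $x'$ stays in $U$ for $T=\log(1/\sigma)/\log\Lambda-O(1)$ steps. Since $\rho\Lambda<1$,
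$$|D_i(\Theta_i(x'))-x'|\le C\rho^T=o(\sigma).$$
Also $D_i(\Theta_i(x))=x$. As $D_i$ is locally Lipschitz, we get $\sigma-o(\sigma)\le C|\Theta_i(x')-\Theta_i(x)|$, which proves the claim.

The runs of sensor $i$ started at time $-T$ depend only on the measurements in $\mathcal A_i$. If (O2) failed for some $v$, their derivatives in the direction $v$ would vanish. So would $D\Theta_i(x)v$, by Lemma 3. Hence (O2) holds.

It remains to prove (9). Let $J[t]$ be the Jacobian of the scheme with respect to $\xi$ along the periodic steady state. On Floquet sequences, the operator $s\mapsto s[t+1]-J[t]s[t]$ is injective, and hence onto. Its components in $S$ depend only on $s_S$ and on the linearized messages of $\partial S$.

These components therefore define a surjection from Floquet pairs $(\dot\xi_S,\dot z_{\partial S})$ to Floquet sequences in the state space of $S$. Its kernel has dimension $k\sum_{l\in\partial S}b_l$. For $v\in E_\lambda(S)$, the steady-state pair $(\dot\xi_S,\dot z_{\partial S})$ lies in this kernel. That pair determines $D\Theta_i(p)v$ for any $i\in S$, and hence determines $v$. This gives (9). ∎

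**Remark 2.** Theorem 2 has two notable special cases.

First, suppose that every multiplier has geometric multiplicity one. Then (O1) and (O2) suffice, and $L=b_i=1$ achieves every rate.

Second, suppose that all periodic points in $K$ are fixed points. Then (9) involves only the linearizations at those points, and $L=1$ works whenever any state dimension does. This covers sampled flows with countably many equilibria and closed orbits in $K$, for all but countably many sampling periods. $\diamond$

### 4.3. Solution to Problem 3

A linear plant has a fixed point at the origin, where (9) restricts differentiable schemes. We now remove this restriction with a rule that is Lipschitz but not differentiable at the origin. A discrete scaling symmetry takes the place of compactness.

**Theorem 3.** Let $f(x)=Ax$ and $h_i(x)=C_ix$ on $\mathbb R^n$. Assume that no eigenvalue of $A$ is a root of unity, and that $(A,(C_j)_{j\in\mathcal A_i})$ is observable for every $i$.

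For every $\rho\in(0,1)$, there is a globally Lipschitz rule with scalar messages and memory at most $n$, together with globally Lipschitz decoders that use finitely many past inputs, such that the scheme forgets at rate $\rho$ and
$$|\hat x_i[t]-x[t]|\le C\rho^t\big(|x[0]|+|\xi[0]|\big)+C\nu$$
for all $i$ and all initial conditions. Here $\nu\ge0$ bounds any additive noise in the measurements and the received messages. $\diamond$

*Proof.* From time $n$ on, the state lies in the range of $A^n$, on which $A$ is invertible. The assertion is trivial if this range is zero. We may therefore assume that $A$ is invertible.

*Step 1: the rule.* Let $\|\cdot\|$ be the Euclidean norm, and put $Y_j[t]=(y_j[t],\dots,y_j[t-n+1])$. In this proof, the argument of the rule is only
$$w_j[t]=\big(Y_j[t],(z_l[t])_{l\in N_j}\big).$$
The kernel of $x[t]\mapsto Y_j[t]$ is invariant under $A^{\pm1}$. We can thus choose $\Lambda\ge2$ that bounds $\|A^{\pm1}\|$ and satisfies $\|Y_j[t\pm1]\|\le\Lambda\|Y_j[t]\|$ for all $j$.

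Choose $\beta>1$ such that $\log\beta$ is not a rational multiple of any nonzero $\log|\lambda|$, where $\lambda$ ranges over the eigenvalues of $A$. Then
$$\lambda^k\ne\beta^q\qquad\text{for all eigenvalues }\lambda,\ k\ge1,\ q\in\mathbb Z. \tag{10}$$
Write $\langle w\rangle$ for the class of $w\neq0$ under multiplication by integer powers of $\beta$. These classes form a compact manifold. Let $\gamma_j$ be a random series as in (5) in the space of $C^3$ functions on that manifold, with the sum of the norms less than $1$. Lemma 2 applies to $\gamma$ with the same proof. Define
$$\varphi_j(w)=\varepsilon\|w\|\,e^{\gamma_j(\langle w\rangle)},\qquad\varphi_j(0)=0. \tag{11}$$
Then $\varphi_j(\beta w)=\beta\varphi_j(w)$, and $\varphi_j$ has Lipschitz constant at most $C_0\varepsilon$. Take $\varepsilon$ small, and in particular $C_0\varepsilon\le\min\{\rho,\Lambda^{-4}\}$. The rule then forgets at rate $\rho$.

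*Step 2: the steady state.* Start runs at time $-T$ with the true measurement windows and with $z_j[-T]=\|x[-T]\|$. Since $C_0\varepsilon\Lambda<1$, they converge to a steady state $z[t]=\zeta(A^tx)$. The map $\zeta$ is globally Lipschitz and satisfies $\zeta(\beta x)=\beta\zeta(x)$.

Squaring (11) and iterating expresses $z_j[t+1]^2$ as a sum over the walks that end at $j$, with self-loops allowed. A walk of length $r$ from $l$ contributes $\|Y_l[t-r]\|^2$ times a factor between $(\varepsilon/e)^{2r+2}$ and $(e\varepsilon)^{2r+2}$. There are at most $m^r$ walks of length $r$. For small $\varepsilon$ the shortest walks dominate, and
$$z_j[t]\asymp\sum_{l\in\mathcal A_j}\varepsilon^{1+\operatorname{dist}(l,j)}\|Y_l[t]\|,$$
with constants independent of $\varepsilon$, $\gamma$ and $x$. Consequently,
$$z_j[s]\le C_1\Lambda^{|t-s|}z_j[t],\qquad\quad z_j[t]\asymp\|w_j[t]\|\asymp\|x[t]\|. \tag{12}$$
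Here $C_1$ is independent of $\varepsilon$. The second relation uses observability, and its constants depend on $\varepsilon$.

The second relation also holds for the approximating runs, uniformly in $T$. During their first $m$ steps, the lower bound comes from the initial value and the self-loop.

For $x\ne0$, these runs therefore avoid the singular point of (11), and $D^2\varphi_j(w_j[s])=O(1/\|x[s]\|)$. The proof of Lemma 3 applies, with forcing $O(\Lambda^{3|s|})$ for the second derivatives. Since $C_0\varepsilon\Lambda^3<1$, the steady state is $C^2$ in $(\gamma,x)$ for $x\ne0$.

*Step 3: collisions of classes.* The rule induces a map $\langle w\rangle\mapsto\langle\varphi_j(w)\rangle$. We claim that Lemma 5(i) holds for this map along any two nonzero trajectories.

An edge now imposes that the logarithms of two messages differ by $q\log\beta$, for one of countably many integers $q$. Vary $\gamma_j$ in a direction $\psi$ with values in $[0,1]$. The forcing at time $s$ is $z_j[s+1]\psi(\langle w_j[s]\rangle)$. By (12),
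$$\big|\delta\log z_j[t+1]-\psi(\langle w_j[t]\rangle)\big|\le C_1\sum_{r\ge1}(C_0\varepsilon\Lambda)^r<\frac1{2R}$$
for small $\varepsilon$. The test functions of Lemma 5 again give an invertible matrix. Lemma 2, with $Z=(\mathbb R^n\setminus\{0\})^2$, proves the claim.

*Step 4: no class recurs infinitely often.* Let $x\ne0$. Suppose that $\langle w_j[t]\rangle$, $t\le0$, takes finitely many values for every $j\in\mathcal A_i$. Choose integers $q(t)$ with $\beta^{-q(t)}\|x[t]\|\in[1,\beta)$.

By (12), each $\beta^{-q(t)}w_j[t]$ takes finitely many values. By observability, so does $\beta^{-q(t)}x[t]$. Some $A^k$ with $k\ge1$ then has an eigenvalue $\beta^q$, contrary to (10).

This replaces Step 1 of Lemma 6. Steps 2 and 3 of that lemma apply to classes, because $\langle w_l\rangle$ determines $\langle z_j\rangle$ for $j\in N_l$. Hence, at every sensor, each class occurs only finitely often in the past.

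*Step 5: separation of points and vectors.* Let $x\ne x'$ be nonzero. Some $j\in\mathcal A_i$ has $Y_j[t]\ne Y_j'[t]$ for all $t$. Implication (8) holds at every sensor for all sufficiently early times. If the two classes differ, this follows from Steps 3 and 4. If they agree, the two inputs differ by a factor $\beta^q\ne1$, and so do the two positive messages.

Thus the inputs of $i$ distinguish $x$ from $x'$. By (12), they also distinguish $x$ from $0$.

For $x\ne0$ and $v\ne0$, repeat the proof of Lemma 8 with classes in place of values. Define $\psi$ in a chart around the chosen class. The variation of the rule is $\varphi_j\psi$, with derivative $\psi D\varphi_j+\varphi_jD\psi$.

The first summand is $O(\sigma)$. The second is uniformly bounded and localized at the chosen class. The term with $D^2\varphi_l$ is again $O(\sigma\Lambda^{|s|})$, because $\delta w[s]=O(\sigma\|x[s]\|)$. The limiting matrix is triangular with nonzero diagonal. Hence, almost surely, every such pair $(x,v)$ has $\dot u_i[t]\ne0$ for some $t\le0$.

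*Step 6: decoding.* Fix $\gamma$ with all these properties. Apply the compactness argument of Theorem 2 to the pairs with $1\le\|x\|\le\beta$ and $\|x'\|\le\|x\|$. It gives $T$ and $c>0$ such that
$$|H_T(x)-H_T(x')|\ge c\,|x-x'|$$
for these pairs. Since $H_T(\beta x)=\beta H_T(x)$, the inequality holds for all $x,x'\in\mathbb R^n$. The inverse of $H_T$ extends to a globally Lipschitz decoder.

Once the measurement windows have filled, the difference between an actual run and the steady state satisfies $|\Delta z[t+1]|\le C_0\varepsilon(|\Delta z[t]|+\nu)$. The error bound follows. ∎

## 5. ILLUSTRATIVE EXAMPLES

**Identical subsystems on a ring.** Let $A$ consist of $m\ge4$ identical planar blocks. Each block is a rotation by an angle $\theta$, with $\theta/\pi$ irrational, multiplied by $r\ge1$. Sensor $i$ measures the first coordinate of block $i$, and $\mathcal G$ is a directed ring.

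The eigenvalue $\lambda=re^{\mathrm i\theta}$ has $\dim E_\lambda(\{i\})=m-1$. A linear scheme that forgets and converges decodes its steady state exactly, so the count that proves (9) applies to it. Each sensor must then receive at least $m-1$ numbers per step. With scalar messages, this requires the complete graph, that is, $m(m-2)$ additional links. By Theorem 3, a nonlinear rule achieves any rate on the ring.

For $r=1$, the other two theorems apply as well, after cutting off the measurements far from the origin.

- On the Euclidean unit ball, the origin is the only periodic point. Theorem 1 gives convergence on the ring with $L=b_i=1$.
- On the same ball, Theorem 2 shows that arbitrarily fast observers with differentiable updates exist on the ring exactly when $b_i\ge m-1$ for all $i$.
- On the shell $\frac12\le\|x\|\le1$, there are no periodic points. A differentiable rule with $L=b_i=1$ achieves any rate.

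This example also shows that [1, Theorem 3] needs a restriction on repeated eigenvalues. The augmented pair on the ring is structurally observable. However, for every choice of weights, the augmented matrix has an eigenspace of dimension at least $m$, while each sensor has at most three outputs. We have not used that theorem.

**Memory can help at a periodic orbit.** Let $f(x)=-x$ on $\mathbb R^2$ and $K=\{p,-p\}$, with $p\ne0$. Let $h_1(x)=x$ near $p$ and $h_1=0$ near $-p$. Sensor 2 measures nothing, the only link is $1\to2$, and the messages are scalar. Theorem 2 gives arbitrarily fast observers with $L=2$.

With $L=1$, the signal $\dot z_1$ has period two, and its value after the visit to $-p$ is a multiple of its previous value. It therefore depends on only one linear form in $v\in\mathbb R^2$. Some direction is invisible to sensor 2, so no such rule gives a $\rho$-observer with $\rho<1/\Lambda$.

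**A continuum of fixed points.** Let $f$ be the identity on $[0,1]^2$ or on $\mathbb R^2$. Sensor 1 measures $x$, sensor 2 measures nothing, and the only link is $1\to2$, with $b_1=1$.

In a scheme that forgets, sensor 1 has an equilibrium that depends continuously on $x$. Its message is then a continuous real function on a square, and so is not injective. Sensor 2 must confuse two states. Thus, for schemes that forget, neither the countability hypothesis in Theorem 1 nor the eigenvalue hypothesis in Theorem 3 can simply be dropped.

## 6. CONCLUSIONS AND FURTHER RESEARCH

For Lipschitz plants on compact sets with countably many periodic points, the scalar architecture of [1] with a typical nonlinear update achieves uniform asymptotic estimation whenever any algorithm on the same graph does. For smooth invertible plants of this kind, fast observers with differentiable updates need infinitesimal observability and a cut inequality at the short periodic orbits, and nothing more. For jointly observable linear plants without root-of-unity eigenvalues, Lipschitz updates remove that inequality.

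Three questions remain. The first is the exact message size needed on a continuum of periodic points, which includes linear plants with integrators. The second is whether Lipschitz updates also remove (9) at hyperbolic periodic orbits of nonlinear plants. The third is quantitative: our noise gains in Theorem 3 are finite but come from compactness, and we do not know how they must grow with the size of the network.
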